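# On the Memory Complexity of Sampling with Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that generates text keeps a key and a value for every past token, so its memory is linear and its running time quadratic in the context length $n$. Existing lower bounds justify these costs when attention must be computed accurately. Generation, however, only needs samples. We determine, unconditionally and up to $n^{o(1)}$ factors, the memory needed to sample $T$ tokens within total variation distance $\delta$ of the model. Let $R$ bound the squared norms of queries and keys, and let $\Lambda$ bound the sensitivity of the output to errors in attention. For deep transformers with analytic activations such as GELU or SiLU, the answer is $\min\{n,e^R\Lambda\sqrt T\}$, with only polylogarithmic dependence on $1/\delta$. For ReLU transformers it is $\min\{n,e^R\Lambda\sqrt T/\delta\}$. In particular, if $e^R$, $\Lambda$ and the model size are $n^{o(1)}$, an analytic transformer can generate $n$ tokens with superpolynomially small error using $n^{1/2+o(1)}$ bits and $n^{3/2+o(1)}$ time. In the same regime, greedy decoding and equally accurate sampling with ReLU both require linear memory.

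## 1 Introduction

**Motivation.** Self-attention [1] compares each new token with all earlier ones. Duman Keles, Wijewardena and Hegde [2] asked whether any method can be provably fast and provably accurate. They gave conditional quadratic lower bounds, and left open what randomized algorithms can achieve. Later work sharpened these bounds [3, 4, 5] and proved similar ones for memory [7, 9, 10].

All of these results concern the numerical output of attention. The user of a generative model sees only sampled tokens, and has no complaint if they have the right joint distribution. This leads to the question we study:

> *How much of its context must a transformer remember in order to generate text with the correct distribution?*

**Our contributions.** Our main result (Theorem 4) is that an analytic transformer needs to keep only about $e^R\Lambda\sqrt T$ keys and values in order to generate $T$ tokens. The rest are deleted permanently. The entire transcript is nevertheless within total variation distance $\delta$ of the original model, at a cost polylogarithmic in $1/\delta$. This holds for any number of layers, for every prompt, and against adaptive users.

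The bound is optimal in $R$, $\Lambda$ and $T$ simultaneously, even for $\delta=1/10$ (Theorem 1). It cannot be reached by computing attention accurately, because computing the next-token probabilities to error about $1/n$ needs $\Omega(n)$ bits.

Analyticity is also necessary. With a single ReLU unit, the optimal memory grows by a factor $1/\delta$ (Theorems 2 and 3). Table 1 collects the results. None of them uses a complexity hypothesis.

| Task | Memory | Theorems |
|---|---|---|
| Sampling with error $\delta$, analytic activations | $\min\{n,\ e^R\Lambda\sqrt T\}$ | 1, 4 |
| Sampling with error $\delta$, ReLU activations | $\min\{n,\ e^R\Lambda\sqrt T/\delta\}$ | 1, 2, 3 |
| Sampling with zero error | $\Omega(T)$ | 1 |
| Greedy decoding, or computing probabilities | $\Omega(n)$ | 1 |

*Table 1: The first two rows are tight up to $n^{o(1)}$ factors in the range given in Corollary 1.*

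**Techniques.** We start from a random subsample of the key-value cache that is unbiased and has low discrepancy. A transformer run on such a cache is still biased, since its layers are nonlinear and the same subsampling error affects many tokens.

To remove the bias, we view the law of the *whole transcript* as a function of all the attention errors. This function is bounded and holomorphic on a ball of radius about $1/(\Lambda\sqrt T)$. If a layer averages $m$ independent caches, the expected law is therefore exponentially close to a polynomial in $1/m$. We extrapolate to $1/m=0$, one layer at a time. This expresses the true law, up to a tiny error, as $\mathbb E[2P_+-P_-]$, where $P_+$ and $P_-$ are the laws of two randomly compressed copies of the model. The signed measure $2P_+-P_-$ is positive along almost every transcript, and it can be sampled token by token while tracking one likelihood ratio.

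For the lower bounds, we invert an attention matrix to plant independent bits in the attention outputs. A ReLU then reveals the parity of many planted bits, which a small memory cannot predict.

## 2 Related work

**Time complexity of attention.** Alman and Song [3] showed that the hardness in [2] depends on the size of the entries. Gupta et al. [4] treat arbitrary temperature, and Haverbeck et al. [5] treat coarse error. These bounds are conditional; see [6] for the status of the underlying hypotheses. Polynomial and low-rank methods [2, 3, 11] give high accuracy quickly when both the norms and the dimension are small.

**Cache compression.** Haris and Onak [7] prove linear memory lower bounds when norms may be large. Han et al. [8] compress the cache using discrepancy theory. The closest results are those of Liberty, Andoni and Kleiner [9], who show that coresets of size roughly $e^R/\varepsilon$ are necessary and sufficient for error $\varepsilon$ in one head, and of Chen et al. [10], who study the streaming version of that problem.

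Our Lemma 5 is an unbiased streaming variant of such coresets. It is built from the self-balancing walk [12], its kernel form [13], and merge-and-reduce [14]. Theorem 3 is what coresets give when used directly, and reductions from the Index problem like those in Theorem 1 also appear in this literature. The main new results are Theorems 2 and 4. At $T=\Theta(n)$ and $\delta=n^{-1/2}$, direct use of coresets already needs linear memory, whereas Theorem 4 needs $n^{1/2+o(1)}$ bits when $e^R\Lambda$ and the model size are $n^{o(1)}$.

**Removing bias.** Speculative decoding [15] preserves the output law, but runs the full model with its full cache. Extrapolation in $1/m$ is the generalized jackknife [16], and is related to zero-noise extrapolation in quantum computing [17]. Our choice of well-conditioned nodes follows an idea of Low, Kliuchnikov and Wiebe [18]. The role of analyticity parallels the theorem of Nacu and Peres on fast Bernoulli factories [19].

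## 3 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector. The norm of an array of vectors is the largest norm of an entry.

### 3.1 Background on Causal Transformers

Tokens come from a set $\mathcal X$. It contains the finite vocabulary $\Sigma$ and may also contain real vectors, as with image or audio inputs. The model has $L$ layers, each with $H$ heads of dimension $d$.

At position $i$, each head computes $q_i,k_i,v_i\in\mathbb R^d$ from $i$, the token $x_i$, and the outputs at position $i$ of the heads in lower layers. It outputs

$$y_i=\sum_{j\le i}a_{ij}v_j,\qquad a_{ij}=\frac{e^{\langle q_i,k_j\rangle}}{\sum_{j'\le i}e^{\langle q_i,k_{j'}\rangle}}.\tag{1}$$

The usual factor $1/\sqrt d$ is absorbed into the queries and keys. The logits $z_i\in\mathbb R^\Sigma$ are computed from $i$, $x_i$ and all head outputs at position $i$. The next-token distribution is $\mathrm{softmax}(z_i)$.

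These position-wise maps are arbitrary. The model has *size* $D$ if $L,H,d,|\Sigma|\le D$ and each map can be evaluated to $b$ bits in time $\mathrm{poly}(D,b,\log n)$.

A *perturbation* $e$ adds a vector to the output of each head at each position, before that output is used.

**Definition 1 (Stable and analytic transformers).** Let $R,\Lambda\ge1$. A transformer is *$(R,\Lambda)$-stable* if, for every sequence of at most $n$ tokens and every real perturbation with $\|e\|<1/\Lambda$,

$$\|q_i\|^2,\|k_i\|^2\le R,\qquad \|v_i\|\le1,\qquad \|z_i(e)-z_i(0)\|_\infty\le\Lambda\|e\|.$$

It is *$(R,\Lambda)$-analytic* if, in addition, each $z_i$ extends holomorphically to complex perturbations with $\|e\|<1/\Lambda$, and the last inequality holds there too.

Projecting queries, keys and values onto their balls changes nothing when $\|e\|<1/\Lambda$. We may therefore assume that the norm bounds hold under every real perturbation. Standard architectures satisfy the definition; all lemmas are proved in the appendices.

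**Lemma 1.** *Consider a pre-norm transformer built from affine maps, residual connections, RMSNorm or LayerNorm, rotary embeddings, and GELU, SiLU or SwiGLU blocks. Let $B\ge2$ bound its depth, its dimensions, the absolute values of its weights and input embeddings, and the reciprocal of the regularizing constant in its normalizations. Suppose its queries and keys have squared norm at most $R-1$ on every input. Then, after rescaling the values, it is $(R,B^{O(L)})$-analytic. With ReLU blocks it is $(R,B^{O(L)})$-stable.*

Thus $\Lambda=n^{o(1)}$ when $B=n^{o(1)}$ and $L=O(1)$, and also when $B=\mathrm{polylog}(n)$ and $L=o(\log n/\log\log n)$.

### 3.2 Streaming Generation

A *user* is a rule that, given the tokens so far, appends a token of $\mathcal X$, requests a token from the model, or stops. The user supplies the first token, makes at most $T$ requests, and stops by length $n$. By convexity it suffices to consider deterministic users. There are then finitely many possible transcripts, and we write $P$ for their law under the true model.

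**Definition 2 (Generator).** A *generator* is a randomized algorithm that sees each token once and answers the requests. It has *memory* $S$ if it stores at most $S$ bits, including any coins it wants to reuse. It has *error* $\delta$ if, for every user, its transcript is within total variation distance $\delta$ of $P$.

## 4 Hardness of Generating with Small Memory

Throughout this section, $n$ is sufficiently large, $1\le R\le\ln n$, and $1\le T\le n/4$. Set

$$\kappa=\lceil\sqrt{\ln n}\rceil,\qquad F_0=2e\,\kappa!\sqrt{12\ln n},\qquad F=F_0\ln^4n=n^{o(1)}.$$

### 4.1 Two Communication Problems

Let $\sigma$ be uniform on $\{\pm1\}^s$, and let $M$ be an $S$-bit randomized function of $\sigma$. The following two facts are standard; see [20] for sharper forms of the second.

**Lemma 2 (Index).** *If each $\sigma_i$ can be guessed from $M$ with probability at least $3/4$, then $S\ge s/6$.*

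**Lemma 3 (Parity).** *Suppose $H$ divides $s$, $s\ge100H$, and $S\le s/10$. Split $[s]$ into $H$ equal blocks, and draw $i_h$ uniformly from block $h$, independently. If $\psi\in[-1,1]$ is computed from $M$, $i_1,\dots,i_H$ and fresh coins, then*
$$|\mathbb E[\psi\,\sigma_{i_1}\cdots\sigma_{i_H}]|\le2\cdot2^{-H/2}.$$

### 4.2 Vector Gadgets

Let $N$ be the power of two in $(n/4,n/2]$, and let $s\le N$ be a power of two.

**Lemma 4.** *There are unit vectors $u_1,\dots,u_s$ in dimension $2^{O(\sqrt{\log n})}$ for which the matrix $G_{ij}=e^{R\langle u_i,u_j\rangle}$ is invertible and has the following properties.*

1. *All its rows have the same sum $Z_0\in[s/e,\ e^R+3s]$.*
2. *For $0<\gamma\le e^R/F_0$, we have $\|\gamma G^{-1}\sigma\|_\infty\le1$ except with probability $n^{-5}$.*

Our hard models have one layer and vocabulary $\{\pm1\}$. A user token directly specifies a query for each head, together with one key and one scalar value shared by the heads, all within the norm bounds. Generated tokens have zero query, key and value.

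**The prompt.** Set $v=\gamma G^{-1}\sigma$, or $v=0$ in the exceptional case of Lemma 4. For each $j$, the prompt contains $N/s$ tokens with key $\sqrt R\,u_j$ and value $v_j$. Let $M$ be the generator's memory after the prompt.

**The queries.** In each of at most $T$ rounds, the user appends a token with zero key and value, and then requests a token. Call the reply in round $t$ $o_t$. A head with query $\sqrt R\,u_i$ in round $t$ outputs

$$y=\alpha_t\sigma_i,\qquad \alpha_t=\frac{\gamma}{Z_0+(2t-1)s/N}\ge\frac{\gamma}{e^R+5s}.\tag{2}$$

Here we used $(2t-1)s/N\le2s$. Since $Z_0\ge s/e$, the numbers $\alpha_t$ are within a factor $7$ of each other.

### 4.3 Hardness for Analytic Transformers

**Theorem 1.** *For every $\Lambda\ge1$, there is an $(R,\Lambda)$-analytic transformer with one layer, one head and size $n^{o(1)}$ for which the following hold.*

1. *If $\Lambda\sqrt T\ge F$, a generator with error $1/10$ needs $\Omega(\min\{n,e^R\Lambda\sqrt T/F\})$ bits.*
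2. *A generator with error zero needs $\Omega(T)$ bits.*
3. *A streaming algorithm that, with probability $9/10$, outputs the most likely next token, or the next-token probabilities to within $1/(nF)$, needs $\Omega(n)$ bits.*

*Proof.* Give the tokens $\pm1$ the logits $\pm\Lambda y$. This model is $(R,\Lambda)$-analytic.

**Part 1.** Take $\gamma=e^R/F_0$, and let $s$ be the largest power of two not exceeding $\min\{N,e^R\Lambda\sqrt T/F\}$. Query the same index $i$ in all $T$ rounds, and put $\theta_t=\Lambda\alpha_t$. Since $e^R+5s\le6e^R\Lambda\sqrt T/F$, equation (2) gives $\theta_t\sqrt T\ge F/(6F_0)\ge7$.

Under the true model the replies are independent, and $\mathbb E\,e^{-\theta_t\sigma_io_t}=1/\cosh\theta_t$. Hence

$$\Pr\Big[\sigma_i\sum_t\theta_to_t\le0\Big]\le\prod_t\frac1{\cosh\theta_t}\le\frac1{1+\frac12\sum_t\theta_t^2}\le\frac1{20}.$$

Continuing the generator from $M$ therefore recovers $\sigma_i$ with probability at least $1-\frac1{20}-\frac1{10}-n^{-5}\ge\frac34$. Apply Lemma 2.

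**Part 2.** Let $s$ be the largest power of two not exceeding $T$. Take $\gamma>0$ so small that no $\sigma$ is exceptional, and query index $t$ in round $t\le s$. The replies have a product law whose $t$-th factor is one of two distinct distributions, selected by $\sigma_t$. These $2^s$ product laws are linearly independent. Each is a mixture of the at most $2^S$ laws obtained by continuing from a fixed memory state, so $S\ge s$.

**Part 3.** Take $s=N$, $\gamma=e^R/F_0$, and one query to index $i$. Then $\alpha_1\ge1/(3nF_0)$, so the token $\sigma_i$ has probability $\frac12(1+\tanh\Lambda\alpha_1)>\frac12+\frac1{nF}$. Either kind of output reveals $\sigma_i$. Apply Lemma 2. ∎

### 4.4 Hardness for ReLU Transformers

**Theorem 2.** *Let $\Lambda\ge1$, $0<\delta\le\ln^{-4}n$, and $\Lambda\sqrt T/\delta\ge F$. There is an $(R,\Lambda)$-stable transformer with one layer, $O(\log n)$ heads, one ReLU unit and size $n^{o(1)}$, for which every generator with error $\delta$ needs*
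$$\Omega\big(\min\{n,\ e^R\Lambda\sqrt T/(\delta F)\}\big)\ \text{bits}.$$

*Proof.* We may assume $\delta\ge n^{-3}$, since the claimed bound is already $\Omega(n)$ at that value. Let $H$ be the power of two in $[8\log_2n,16\log_2n)$. Give the tokens $\pm1$ the logits

$$\pm\frac\Lambda H\,\mathrm{ReLU}(y^1+\dots+y^H),$$

where $y^h$ is the output of head $h$. This model is $(R,\Lambda)$-stable.

Put $X=\Lambda\sqrt T/(\delta F)\ge1$. Let $s$ be the largest power of two not exceeding $\min\{N,200He^RX\}$, so that $s\ge100H$. Draw $i_1,\dots,i_H$ as in Lemma 3, and let head $h$ query $i_h$ in all $T$ rounds. Write

$$w=\mathrm{ReLU}\Big(\sum_h\sigma_{i_h}\Big),\qquad\chi=\prod_h\sigma_{i_h},\qquad\theta_t=\Lambda\alpha_t/H.$$

For non-exceptional $\sigma$, the true replies are independent with means $\tanh(\theta_tw)$.

**The ReLU is correlated with the parity.** For an even integer $A$ and uniform signs $b_1,b_2$,

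$$\mathbb E[b_1b_2\,\mathrm{ReLU}(A+b_1+b_2)]=\tfrac12\mathbf 1[A=0].$$

Take $A$ to be the sum of the other $H-2$ signs. It vanishes with probability at least $1/H$, and in that case their product is fixed. Hence $|\mathbb E[w\chi]|\ge1/(2H)$.

**The replies are correlated with the ReLU.** Let $\tau=\tan(1/\sqrt T)\ge1/\sqrt T$ and $\varepsilon=\tau\sum_t\theta_t$. This number is proportional to $\gamma$. At $\gamma=e^R/F_0$, equation (2) and $e^R+5s\le1001He^RX$ give

$$\varepsilon\ge\frac{\delta F}{1001H^2F_0}\ge16H\delta.$$

Decrease $\gamma$ until $\varepsilon=16H\delta$. Then $\varepsilon H^2=o(1)$, and each $\theta_t\le7\varepsilon$.

Use the test $\psi=\sin(\sum_to_t/\sqrt T)$. Given a non-exceptional $\sigma$ and the indices, the true model has

$$\mathbb E\,\psi=c_T\,\mathrm{Im}\prod_t\big(1+\mathrm i\tau\tanh(\theta_tw)\big),\qquad c_T=\cos^T(1/\sqrt T)\in[\tfrac12,1].$$

Since $0\le w\le H$, the terms of degree at least three in the product contribute at most $(\varepsilon H)^3$. Since $|\tanh u-u|\le|u|^3/3$, the linear terms sum to within $17(\varepsilon H)^3$ of $\varepsilon w$. Averaging over $\sigma$ and the indices,

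$$|\mathbb E[\psi\chi]|\ge\frac12\Big(\frac{\varepsilon}{2H}-18(\varepsilon H)^3\Big)-2n^{-5}\ge3\delta.$$

Replacing the model by the generator changes this expectation by at most $2\delta$. The remaining correlation is at least $\delta>2\cdot2^{-H/2}$, so Lemma 3 forces $S>s/10$. ∎

**Remark.** With $R=\Lambda=T=1$, sampling even one token from this model with error $1/(nF)$ needs $\Omega(n)$ bits. If the ReLU is replaced by a GELU, Theorem 4 does it with $n^{o(1)}$ bits.

## 5 Generation from Subsampled Caches

### 5.1 Three Ingredients

The first ingredient is an unbiased cache. Tokens of weight zero are deleted.

**Lemma 5.** *Let $\eta,\beta\in(0,1)$. There is a streaming algorithm that, on any fixed stream of at most $n$ pairs with $\|k_j\|^2\le R$ and $\|v_j\|\le1$, maintains weights $w_j\ge0$ with the following properties at each time $i$.*

1. *$\mathbb E\,w_j=1$ for all $j\le i$, and $\sum_{j\le i}w_j=i$.*
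2. *For each fixed $q$ with $\|q\|^2\le R$, with probability at least $1-\beta$,*
$$\Big\|\sum_{j\le i}(w_j-1)e^{\langle q,k_j\rangle}(v_j,1)\Big\|\le\eta\sum_{j\le i}e^{\langle q,k_j\rangle}.$$

*For $b$-bit inputs, its memory and its amortized time per pair are $\min\{n,e^R/\eta\}\cdot\mathrm{poly}(d,R,b,\log(n/\beta))$.*

The second ingredient controls the law of the transcript. Fix a user. A *causal perturbation* $e$ is an array with one vector for each head and each nonempty prefix of a transcript. That vector is added to the head's output at the last position of the prefix. These arrays form a finite-dimensional normed space.

Let $P_e(x)$ be the product, over the requested tokens of a transcript $x$, of their perturbed next-token probabilities. Put $W_e(x)=P_e(x)/P(x)$, and define $W_e$ on prefixes in the same way. We write $\|\cdot\|_2$ for the norm of $L^2(P)$, and set

$$r_0=\frac1{8\Lambda\sqrt T}.$$

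**Lemma 6.** *Let the model be $(R,\Lambda)$-stable, and let $e$ be real with $\Lambda\|e\|\le a\le1/(8\sqrt T)$.*

1. *Each perturbed next-token probability is the true one times a factor within $3a$ of $1$.*
2. *$\|W_e-1\|_2\le4a\sqrt T$ and $\|W_e\|_2\le2$.*
3. *For $x\sim P$, all prefixes of $x$ have $W_e\in[3/4,5/4]$, except with probability $2\exp(-1/(512Ta^2))$.*

*If the model is analytic, then $e\mapsto W_e$ is holomorphic on the complex ball $\|e\|<r_0$, and $\|W_e\|_2\le2$ there.*

The third ingredient removes the bias of a plug-in estimate. For a signed measure $\nu$, write $|\nu|=\sum_m|\nu(m)|$.

**Lemma 7.** *For integers $K,L\ge1$, there is a rational signed measure $\nu$ on $\{1,\dots,36LK^5\}$, computable in time $\mathrm{poly}(K,L)$, with total mass $1$, with $|\nu|\le1+1/L$, and with the following property.*

*Let $f$ be a map between finite-dimensional complex normed spaces that is holomorphic and bounded by $2$ on the open ball of radius $r$ about $0$. Let $X_1,X_2,\dots$ be i.i.d. with $\|X_c\|\le r/2$. Then*

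$$\Big\|\sum_m\nu(m)\,\mathbb Ef\Big(\frac{X_1+\dots+X_m}m\Big)-f(0)\Big\|\le6\cdot2^{-K}+\frac{4\|\mathbb EX_1\|}r.$$

### 5.2 Compressed Runs

Fix $0<\beta\le\eta\le1/2$ and a tuple of positive integers $\mathbf m=(m_1,\dots,m_L)$. In a *compressed run*, each head of layer $\ell$ feeds its keys and values to $m_\ell$ independent copies of the cache in Lemma 5, with parameters $\eta/2$ and $\beta$. If $\bar w_j$ is the average of their weights, the head outputs

$$\frac{\sum_j\bar w_je^{\langle q_i,k_j\rangle}v_j}{\sum_j\bar w_je^{\langle q_i,k_j\rangle}}.\tag{3}$$

Queries, keys, values and head outputs are rounded to $O(\log(DR/\beta))$ bits, respecting the norm bounds.

For the analysis, imagine that every cache draws all its coins in advance. The coins then determine the state of the run after *every* prefix. For copy $c$, each prefix and each head, define

$$\xi^c=\sum_{j\le i}(w_j^c-1)\,a_{ij}\,(v_j-y_i,\,1)\in\mathbb R^{d+1},$$

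where $a_{ij}$ and $y_i$ are given by (1) for the run's own rounded vectors. Let $g(u,t)=u/(1+t)$, applied entrywise to arrays. Then (3) equals $y_i+g(\bar\xi)$, where $\bar\xi$ is the average of the $\xi^c$. So the run is exactly the original model under a causal perturbation $g(\bar\xi)+e^{\rm round}$, with $\|e^{\rm round}\|\le\beta$.

Now replace by zero every entry of every $\xi^c$ whose norm exceeds $\eta$. Let $\zeta^\ell$ be the average of the truncated arrays in layer $\ell$, and set

$$\hat e=g(\zeta^1,\dots,\zeta^L)+e^{\rm round},\qquad\text{so that}\quad\|\hat e\|\le3\eta.$$

Call a transcript *clean* if nothing was truncated at any of its prefixes. Along a clean transcript, the run agrees with the model perturbed by $\hat e$.

Once we fix a prefix and the coins of the layers below $\ell$, the queries, keys and values of layer $\ell$ are fixed. By Lemma 5, each entry of $\xi^c$ then has mean zero. Its norm is always at most $3n$, and is at most $\eta$ except with probability $\beta$. This gives two facts.

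**(A)** Each fixed transcript is clean, except with probability $nLH\beta\max_\ell m_\ell$.

**(B)** Given $m_1,\dots,m_{\ell-1}$ and the coins of those layers, the truncated arrays of layer $\ell$ are i.i.d. Their law does not depend on $m_\ell$, their norm is at most $\eta$, and their mean has norm at most $3n\beta$.

We also need a way to handle the dependence of the generated text on the coins $\omega$. Suppose a generator with coins $\omega$ produces $x$ with probability $P(x)V_\omega(x)$ whenever the pair $(x,\omega)$ is "good", and that $\|V_\omega\|_2\le6$. Its overall law $Q$ satisfies $Q(x)\ge P(x)\,\mathbb E_\omega[V_\omega(x)\mathbf 1_{\rm good}]$. By Cauchy–Schwarz,

$$d_{\rm TV}(P,Q)=\sum_x(P(x)-Q(x))_+\le\|\mathbb E_\omega V_\omega-1\|_2+6\sqrt{\Pr[(x,\omega)\text{ is not good}]}.\tag{4}$$

In the last probability, $x\sim P$ is *independent* of $\omega$, so (A) applies even to adaptive users.

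### 5.3 Generating with Lipschitz Activations

In the next two theorems, $0<\delta<1/2$, and $\widetilde O$ hides a factor $\mathrm{poly}(D,R,\log(n\Lambda/\delta))$.

**Theorem 3.** *Every $(R,\Lambda)$-stable transformer has a generator with error $\delta$ whose memory and amortized time per token are $\widetilde O(\min\{n,e^R\Lambda\sqrt T/\delta\})$.*

*Proof.* Sample from one compressed run with $\mathbf m=(1,\dots,1)$, $\eta=\delta/(100\Lambda\sqrt T)$ and $\beta=(\delta/(nD\Lambda))^C$, for a large constant $C$. Apply (4) with $V_\omega=W_{\hat e}$, calling a pair good if it is clean. By Lemma 6, the first term is at most $12\Lambda\eta\sqrt T<\delta/4$. By (A), the second is at most $\delta/4$. Drawing each token with $O(\log(nD/\delta))$ bits of precision adds at most $\delta/4$. The resource bounds follow from Lemma 5. ∎

### 5.4 Generating with Analytic Activations

**Theorem 4.** *Every $(R,\Lambda)$-analytic transformer has a generator with error $\delta$ whose memory and amortized time per token are*
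$$\widetilde O\big(\min\{n,\ e^R\Lambda\sqrt T\}\big).$$

*Proof.* Choose a large constant $C_1$, then a large constant $C_2$, and set

$$K=\lceil\log_2(C_1L/\delta)\rceil,\qquad\eta=\frac1{C_1\Lambda\sqrt{T\ln(1/\delta)}},\qquad\beta=\Big(\frac\delta{nD\Lambda}\Big)^{C_2}.$$

Then $\beta\le\eta\le r_0/4$, and $a:=3\Lambda\eta\le1/(40\sqrt T)$.

Take $\nu$ from Lemma 7. The product $\nu^{\otimes L}$ has total mass $1$ and $|\nu^{\otimes L}|<3$, so its negative part has mass below $1$. Add the same atom at $(1,\dots,1)$ to its positive and negative parts, bringing their masses to $2$ and $1$. This gives probability distributions $\nu_+,\nu_-$ with

$$\nu^{\otimes L}=2\nu_+-\nu_-.\tag{5}$$

The sign of a tuple is a product of $L$ signs, so both distributions can be sampled in polynomial time by dynamic programming over the layers.

**The generator.** Draw $\mathbf m_+\sim\nu_+$ and $\mathbf m_-\sim\nu_-$, and feed every token to two compressed runs with these parameters. Maintain a number $\rho$, initially $1$. At a request, let $p_+$ and $p_-$ be the next-token distributions of the two runs. Output $o\in\Sigma$ with probability proportional to

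$$\max\{0,\ 2p_+(o)-\min\{\rho,5/3\}\,p_-(o)\},\tag{6}$$

and multiply $\rho$ by $p_-(o)/p_+(o)$.

There are $O(HL^2K^5)$ caches, so Lemma 5 gives the resource bounds. The weights in (6) sum to at least $1/3$ and are Lipschitz in $p_+$, $p_-$ and $\ln\rho$. Handling these quantities, and the draws of $\mathbf m_\pm$, with $O(\log(nD/\delta))$ bits of precision changes the law by at most $\delta/4$. We now treat them as exact.

Let $\omega$ consist of $\mathbf m_\pm$ and all cache coins, and define

$$V_\omega=2W_{\hat e_+}-W_{\hat e_-}.$$

By Lemma 6, $\|V_\omega\|_2\le6$.

**The generator follows $V_\omega$.** Call $(x,\omega)$ good if $x$ is clean for both runs, and $W_{\hat e_+},W_{\hat e_-}\in[3/4,5/4]$ on all its prefixes. Along a good pair, $\rho=W_{\hat e_-}/W_{\hat e_+}\le5/3$. If $p$ is the true next-token distribution, then for every $o\in\Sigma$,

$$2p_+(o)-\rho p_-(o)\ge p(o)\big(2(1-3a)-\tfrac53(1+3a)\big)>0.$$

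So neither the maximum nor the minimum in (6) has any effect. After a prefix $x'$, the generator outputs $o$ with probability

$$\frac{2p_+(o)-\rho p_-(o)}{2-\rho}=p(o)\,\frac{V_\omega(x'o)}{V_\omega(x')}.$$

The product telescopes to $P(x)V_\omega(x)$, as (4) requires. By (A) and Lemma 6,

$$\Pr[\text{not good}]\le72nHL^2K^5\beta+4\exp\Big(-\frac1{512Ta^2}\Big)\le\Big(\frac\delta{24}\Big)^2.\tag{7}$$

**The mean of $V_\omega$ is close to one.** Define $\Phi(\zeta)=W_{g(\zeta)}$. On the complex ball $\|\zeta\|<r_0/2$ we have $\|g(\zeta)\|\le2\|\zeta\|$. By Lemma 6, $\Phi$ is holomorphic there and $\|\Phi\|_2\le2$. For $0\le\ell\le L$, put

$$A_\ell=\sum_{m_1,\dots,m_\ell}\nu(m_1)\cdots\nu(m_\ell)\ \mathbb E\,\Phi(\zeta^1,\dots,\zeta^\ell,0,\dots,0).$$

This is well defined, because the arrays of the first $\ell$ layers do not depend on higher layers. Also $A_0=1$.

Fix $m_1,\dots,m_{\ell-1}$ and the coins of those layers. By (B), Lemma 7 applies to the map $f=\Phi(\zeta^1,\dots,\zeta^{\ell-1},\,\cdot\,,0,\dots,0)$ with $r=r_0/2$. Average over the fixed coins, and sum against $\nu^{\otimes(\ell-1)}$, using $|\nu|^{\ell-1}<3$. This gives

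$$\|A_\ell-A_{\ell-1}\|_2\le3\big(6\cdot2^{-K}+24n\beta/r_0\big).$$

It remains to account for rounding. Since $\|g(\zeta)\|\le r_0/2$ and $\|\hat e-g(\zeta)\|\le\beta$, the Schwarz lemma on the ball of radius $r_0/2$ about $g(\zeta)$ gives $\|W_{\hat e}-\Phi(\zeta)\|_2\le8\beta/r_0$. By (5), $\|\mathbb E_\omega V_\omega-A_L\|_2\le24\beta/r_0$. Altogether,

$$\|\mathbb E_\omega V_\omega-1\|_2\le18L\,2^{-K}+96nL\beta/r_0\le\delta/4.\tag{8}$$

Substituting (7) and (8) into (4) bounds the error by $\delta/2$. Finite precision adds at most $\delta/4$. ∎

**Corollary 1.** *Let $1\le R\le\ln n$, $T\le n/4$, $1\le\Lambda\le n^{O(1)}$, $\Lambda\sqrt T\ge F$, and $\exp(-n^{o(1)})\le\delta\le1/10$. Over transformers of size $n^{o(1)}$, the worst-case memory needed for error $\delta$ is*

- *$n^{\pm o(1)}\min\{n,e^R\Lambda\sqrt T\}$ for $(R,\Lambda)$-analytic models;*
- *$n^{\pm o(1)}\min\{n,e^R\Lambda\sqrt T/\delta\}$ for $(R,\Lambda)$-stable models.*

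*Proof.* Combine Theorems 1–4. For stable models with $\delta>\ln^{-4}n$, use Theorem 1, since then $1/\delta=n^{o(1)}$. ∎

For example, take an analytic model with $T=\Theta(n)$, $\Lambda=n^{o(1)}$ and $R=c\ln n$. The optimal memory exponent is $\min\{1,\frac12+c\}$. For every $c<\frac12$, the total time $n^{3/2+c+o(1)}$ is truly subquadratic.

## 6 Conclusions

Sampling from a transformer can take far less memory than evaluating it. For analytic models, a cache proportional to the square root of the number of generated tokens is necessary and sufficient, and high accuracy costs only logarithmic factors. For ReLU models, memory must grow in proportion to $1/\delta$ until it is linear.

The results are asymptotic, and the hidden polynomial factors are large. The general bound on $\Lambda$ is exponential in the depth, and there is no saving once $e^R\Lambda\sqrt T\ge n$. Theorem 1 shows that the latter limit is inherent in the worst case. Discontinuous operations such as hard expert routing are not covered.

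Several questions remain open. Our lower bounds use vector-valued tokens and a user who alternates with the model, and restricted forms of interaction may need less memory. We have not determined the best power of $\log(1/\delta)$. We also do not know whether optimal memory is compatible with almost linear total time.

## References

[1] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

[2] F. Duman Keles, P. M. Wijewardena, C. Hegde. On the computational complexity of self-attention. ALT, 2023.

[3] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.

[4] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.

[5] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.

[6] Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055.

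[7] T. Haris, K. Onak. Compression barriers for autoregressive transformers. COLT, 2025.

[8] I. Han, M. Kapralov, E. Kochetkova, K. Sheth, A. Zandieh. Streaming attention approximation via discrepancy theory. arXiv:2502.07861.

[9] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.

[10] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.

[11] T. Schröder, L. Mackey. WildCat: near-linear attention in theory and practice. arXiv:2602.10056.

[12] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.

[13] R. Dwivedi, L. Mackey. Kernel thinning. JMLR, 2024.

[14] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT, 2019.

[15] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

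[16] W. R. Schucany, H. L. Gray, D. B. Owen. On bias reduction in estimation. JASA, 1971.

[17] K. Temme, S. Bravyi, J. M. Gambetta. Error mitigation for short-depth quantum circuits. Physical Review Letters, 2017.

[18] G. H. Low, V. Kliuchnikov, N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.

[19] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Annals of Applied Probability, 2005.

[20] A. Ben-Aroya, O. Regev, R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. FOCS, 2008.

## Appendix

## A Proof for Standard Architectures

*Proof of Lemma 1.* Every branch begins with a normalization, so all unperturbed activations have norm $B^{O(1)}$. Rescale the values to have norm at most $1/2$, and compensate in the output projection.

Each primitive is holomorphic and bounded by $B^{O(1)}$ within distance $B^{-O(1)}$ of its unperturbed input:

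- This is clear for affine maps, rotations and products.
- In a normalization, the quantity under the square root keeps real part at least $1/(2B)$.
- The sigmoid and the Gaussian distribution function are holomorphic and bounded on $|\mathrm{Im}\,u|\le1$. This covers SiLU, SwiGLU and GELU.
- In attention, each score changes by some $\Delta_j$ with $|\Delta_j|\le1/4$. The denominator is multiplied by $\sum_ja_{ij}e^{\Delta_j}$, which is within $1/3$ of $1$ whatever the number of keys.

By the Schwarz lemma, each primitive multiplies the largest deviation over all positions by at most $B^{O(1)}$. There are $O(L)$ successive stages. So for $\|e\|<B^{-CL}$ with $C$ large, the pass stays in these neighborhoods, all deviations are at most $B^{O(L)}\|e\|$, and the norm bounds hold. For real perturbations the same argument applies to ReLU, which is $1$-Lipschitz. ∎

## B Proofs of Lemmas for the Lower Bounds

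*Proof of Lemma 2.* By independence of the bits and Fano's inequality,
$$S\ge I(\sigma;M)\ge\sum_iI(\sigma_i;M)\ge s(1-h_2(1/4))\ge s/6,$$
where $h_2$ is the binary entropy. ∎

*Proof of Lemma 3.* Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $M$. Let $c_h$ be the average of $\sigma_j\sigma'_j$ over block $h$. By Cauchy–Schwarz, the square of the correlation is at most $\mathbb E\prod_hc_h$. By the AM–GM inequality, $|\prod_hc_h|\le2^{-H}$ unless $\sum_h|c_h|>H/2$.

For fixed $\sigma$ and uniform $\sigma'$, the latter event has probability at most $2^He^{-s/8}$, by Hoeffding's inequality and a union bound over the signs of the $c_h$. Messages of probability below $2^{-S-H}$ have total probability at most $2^{-H}$. Given any other message, the law of $\sigma'$ is pointwise at most $2^{S+H}$ times uniform. Hence
$$\mathbb E\prod_hc_h\le2\cdot2^{-H}+2^{S+2H}e^{-s/8}\le3\cdot2^{-H}.\qquad∎$$

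*Proof of Lemma 4.* Let $\mu=(2n)^{-1/\kappa}$, so that $R\mu\le1$ for large $n$. Identify $[s]$ with $\mathbb F_2^{\log_2s}$. Choose $b_1,\dots,b_d$ uniformly in this space, and set $u_j=d^{-1/2}((-1)^{\langle j,b_l\rangle})_{l\le d}$.

By Hoeffding's inequality, for $d=O(\mu^{-2}\log n)$ there is a choice with $|\langle u_i,u_j\rangle|\le\mu$ for all $i\ne j$. The inner product depends only on $i+j$, and the off-diagonal entries of $G$ lie in $[1/e,e]$. This proves part 1.

Let $\Gamma$ be the Gram matrix of the $u_j$. Then $G=\sum_{l\ge0}(R^l/l!)\,\Gamma^{\circ l}$, where the entrywise powers $\Gamma^{\circ l}$ are positive semidefinite. For $l\ge\kappa$, their off-diagonal absolute row sums are at most $s\mu^\kappa\le1/2$, so $\Gamma^{\circ l}\succeq I/2$. Therefore

$$\lambda_{\min}(G)\ge\frac{e^R}2\Pr[\mathrm{Poisson}(R)\ge\kappa]\ge\frac{e^R}2\Pr[\mathrm{Poisson}(1)\ge\kappa]\ge\frac{e^R}{2e\,\kappa!}.$$

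Each row of $\gamma G^{-1}$ thus has norm at most $1/\sqrt{12\ln n}$. By Hoeffding's inequality, each coordinate of $\gamma G^{-1}\sigma$ exceeds $1$ in absolute value with probability at most $2n^{-6}$. A union bound proves part 2. ∎

## C Proofs of Lemmas for the Upper Bounds

*Proof of Lemma 5.*

**Balancing.** We recall the walk of [12], with the analysis of [13]. Let $u_1,\dots,u_t$ lie in the unit ball of a Hilbert space, and let $c\ge1$. Start at $Y_0=0$. At step $j$, choose a sign $\epsilon_j$ whose conditional mean is $-\langle Y_{j-1},u_j\rangle/c$, clipped to $[-1,1]$, and set $Y_j=Y_{j-1}+\epsilon_ju_j$. Let $E_j$ be the event that no clipping occurs in the first $j$ steps. We claim that for every $\theta$,

$$\mathbb E[e^{\langle\theta,Y_j\rangle}\mathbf 1_{E_j}]\le e^{c\|\theta\|^2/2}.$$

Put $\theta'=\theta-u_j\langle\theta,u_j\rangle/c$. By Hoeffding's lemma, the left side is at most $e^{\langle\theta,u_j\rangle^2/2}\,\mathbb E[e^{\langle\theta',Y_{j-1}\rangle}\mathbf 1_{E_{j-1}}]$. Since $c\|\theta'\|^2\le c\|\theta\|^2-\langle\theta,u_j\rangle^2$, the claim follows by induction.

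Apply Markov's inequality at each step and at the end. For any $d+1$ fixed vectors $\theta$ of norm at most $1$, we get $|\langle\theta,Y_t\rangle|\le c$ for all of them, except with probability $2(t+d+1)e^{-c/2}$.

**The cache.** For a large constant $C$, set
$$R'=\lceil R\rceil+1,\qquad U=\lceil2R'\ln n\rceil+1,\qquad c=C\ln(2nd/\beta),$$
$$t=\lceil5c\sqrt{d+1}\,e^RU/\eta\rceil,\qquad s=2tR'.$$

Keep buffers indexed by pairs $(u,h)$. Tokens in buffer $(u,h)$ are at *stage* $u$ and have weight $2^h$. New tokens enter $(0,0)$. When a buffer reaches $s$ tokens, it is *compacted* as follows.

1. Compute its mean key $\bar k$, and pair up the $2t$ tokens whose keys are closest to $\bar k$.
2. Use the walk, as specified below, to select one token of each pair. With probability $1/2$, reverse all the selections.
3. Move the selected tokens to $(u+1,h+1)$, delete their partners, and move the unpaired tokens to $(u+1,h)$. Tokens are moved one at a time.

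The average of $\|k_j-\bar k\|^2$ over the buffer is at most $R$. By Markov's inequality, at least $s/(R+1)\ge2t$ keys satisfy $\|k_j-\bar k\|^2\le R+1$, so all paired keys do.

Let $\phi(x)=(x^{\otimes l}/\sqrt{l!})_{l\ge0}$, so that $\langle\phi(x),\phi(x')\rangle=e^{\langle x,x'\rangle}$. Put $\psi_j=\phi(k_j-\bar k)\otimes(v_j,1)$. For a pair $(j,j')$, the walk receives the vector $(\psi_j-\psi_{j'})/(5e^{R/2})$, which has norm at most $1$. A positive sign selects $j$. The walk needs only inner products, which have a closed form.

**Part 1 and resources.** A compaction preserves the total weight. Given the past, each paired weight doubles or vanishes with equal probability. This proves part 1.

A compaction passes on a fraction $1-1/(2R')$ of its tokens, so no token reaches stage $U$. Also $h\le\log_2n$. Hence $O(sU\log n)$ tokens are stored, and never more than $n$. A compaction deletes $t$ tokens and costs $t^2$ times a polynomial factor, and compactions occur only if $t\le n$. This gives the time bound, and shows that there are at most $n$ compactions and at most $n$ signs in all.

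**Part 2.** The *mass* of a set of weighted tokens is $\sum_jw_je^{\langle q,k_j\rangle}$. By Jensen's inequality, a full buffer has mass at least $2^hs\,e^{\langle q,\bar k\rangle}$.

Test the walk against $e^{-R/2}\phi(q)\otimes\mathbf e_l$, where $\mathbf e_1,\dots,\mathbf e_{d+1}$ is the standard basis. Unless the walk fails, the compaction changes $\sum_jw_je^{\langle q,k_j\rangle}(v_j,1)$ by a vector of norm at most

$$2^he^{\langle q,\bar k\rangle}\cdot5c\sqrt{d+1}\,e^R\le\frac\eta{2U}\cdot(\text{mass of the buffer}).$$

Each compaction uses fresh coins, so all of them succeed except with probability $\beta/2$.

Suppose they do. Let $M_u$ be the total mass that has entered stage $u$ by time $i$, so that $M_0=\sum_{j\le i}e^{\langle q,k_j\rangle}$. Compactions at one stage involve disjoint sets of tokens, so $M_{u+1}\le(1+\frac\eta{2U})M_u$. The total error is therefore at most

$$\frac\eta{2U}\sum_{u<U}M_u\le(e^{\eta/2}-1)M_0\le\eta M_0.$$

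Computing each sign probability to within $\beta/(2n)$ adds at most $\beta/2$ to the failure probability. Part 1 remains exact, because of the fair reversal in step 2. ∎

*Proof of Lemma 6.* We prove parts 1 and 2 for real $e$ and, in the analytic case, for complex $e$. At a request, let $p$ be the true distribution, and let $\Delta_o$ be the change in the logit of $o$. Then $|\Delta_o|\le a\le1/8$, and the probability of $o$ is multiplied by

$$\lambda_o=\frac{e^{\Delta_o}}{\sum_{o'}p(o')e^{\Delta_{o'}}}.$$

The numerator and denominator are both within $e^a-1\le1.07a$ of $1$. So the denominator does not vanish, and $|\lambda_o-1|\le3a$. This proves part 1 and holomorphy.

Since $\sum_op(o)\lambda_o=1$, the values of $W_e$ on successive prefixes form a martingale of mean $1$ under $P$. For the same reason,

$$\sum_op(o)|\lambda_o|^2=1+\sum_op(o)|\lambda_o-1|^2\le1+9a^2.$$

There are at most $T$ requests, so $\|W_e\|_2^2\le e^{9Ta^2}\le e^{9/64}$. Also $\|W_e-1\|_2^2=\|W_e\|_2^2-1\le10Ta^2$. This proves part 2.

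For part 3, index the martingale by requests, and stop it when it first leaves $[3/4,5/4]$. Its increments are then at most $4a$ in absolute value. Apply Azuma's inequality. ∎

*Proof of Lemma 7.*

**The measure.** Use the nodes $m_k=\lceil4K^4/k^2\rceil$ for $1\le k\le K$, and $m_0=(8KL+1)m_1\le36LK^5$. Set

$$\nu(m_k)=\prod_{0\le j\le K,\ j\ne k}\frac{m_k}{m_k-m_j}.$$

These are the Lagrange weights for extrapolating from the points $1/m_k$ to $0$. So for every polynomial $\pi$ of degree at most $K$,

$$\sum_m\nu(m)\,\pi(1/m)=\pi(0).\tag{9}$$

In particular, $\nu$ has total mass $1$.

Fix $k\ge1$. Without the ceilings, the factors with $j\ge1$ would have absolute product

$$\prod_{1\le j\le K,\ j\ne k}\frac{j^2}{|j^2-k^2|}=\frac{2(K!)^2}{(K-k)!\,(K+k)!}\le2.$$

The unrounded nodes and their pairwise distances are all at least $4K$. So the rounded nodes are distinct, and rounding multiplies this product by at most $(\frac{4K+1}{4K-1})^K\le2$. The factor with $j=0$ is at most $1/(8KL)$ in absolute value. Hence $\sum_{k\ge1}|\nu(m_k)|\le1/(2L)$. Since the total mass is $1$, we get $|\nu|\le1+1/L\le2$.

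**The estimate.** Write $\bar X_m=(X_1+\dots+X_m)/m$ and $\mu=\mathbb EX_1$. Let $f_K$ be the Taylor polynomial of $f$ of degree $K$ at $0$. By Cauchy's estimate on complex lines, $\|f-f_K\|\le2\cdot2^{-K}$ on the closed ball of radius $r/2$.

Let $B$ be a $j$-linear map with $1\le j\le K$. Expand $B(\bar X_m,\dots,\bar X_m)$, and group the index tuples by which indices coincide:

$$\mathbb E\,B(\bar X_m,\dots,\bar X_m)=\sum_{\mathcal P}\frac{m(m-1)\cdots(m-|\mathcal P|+1)}{m^j}\,c_{\mathcal P}.$$

Here $\mathcal P$ ranges over the partitions of $[j]$, and $c_{\mathcal P}$ does not depend on $m$. The right side is a polynomial in $1/m$ of degree less than $j$. Its constant term comes from the partition into singletons, and equals $B(\mu,\dots,\mu)$ by independence.

By (9), $\sum_m\nu(m)\,\mathbb Ef_K(\bar X_m)=f_K(\mu)$. Replacing $f_K$ by $f$ on both sides costs at most $(|\nu|+1)\cdot2\cdot2^{-K}\le6\cdot2^{-K}$. Finally, the Schwarz lemma gives $\|f(\mu)-f(0)\|\le4\|\mu\|/r$. ∎
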